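# The Cost of Eliminating the Scheduler from Asynchronous Compositions of LTL Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bombardelli and Tonetta compose local LTL properties of asynchronous components by a linear rewriting, which guards each property with variables recording when its component runs. Their optimizations remove some of these guards. This paper studies the cost of removing the scheduling variables altogether, so that a component is described exactly by one formula over its ports.

We construct safety properties of length $O(n)$, over two Boolean outputs and no inputs, for which such a formula exists but needs length at least $2^{2^n}$. This holds under both the fair and the truncated semantics, for formulas written as trees without event-freezing functions. Past operators, if-then-else and arbitrary Boolean connectives are allowed. For fairly scheduled components whose ports are all Boolean inputs, we give a rewriting into LTL with past of length $2^{O(n^2)}$, and show that $2^{\Omega(n)}$ is necessary. With integer inputs and fair scheduling there is no computable bound, even with event freezing and shared subformulas.

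## 1. Introduction

A local property of an asynchronous component describes the steps taken by that component. A global trace also contains steps at which the component is idle, so the property has to be translated before it can be composed with others.

Bombardelli and Tonetta [BT26] give such a translation for components that communicate through data ports. It uses a variable $run$, true when the component takes a step, and a variable $end$, true when it has stopped for good. Its size is linear in the absence of if-then-else. They then optimize it by dropping guards around stutter-tolerant subformulas, and simplify it further when the scheduler is fair.

The limit of these optimizations would be a translation with no scheduling variables at all. Components could then be composed by conjoining formulas over their ports, as in TLA [Lam94]. We show how expensive this limit is. Inputs are the main complication in [BT26], but over Boolean ports it is the outputs that make the scheduler hardest to remove.

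### 1.1. Motivating example

Take a component with one Boolean output whose only infinite local trace is $(00101)^\omega$. An observer sees this word with each letter repeated one or more times. The trace
$$(001)^k\,01\,(001)^\omega$$
can be observed exactly when $k$ is odd, because only the even-numbered blocks of zeros can be short. No temporal formula detects the parity of $k$ (Lemma 3.4), so here the scheduler cannot be eliminated.

The reason is that an observer cannot tell an idle step from a local step that repeats the output. We use this ambiguity to hide a binary counter. The observable behaviour will then be definable, but only by very long formulas.

### 1.2. Overall contribution

A *scheduler-free form* of a local property is a formula over the ports that defines exactly the observable traces. We prove the following.

- **Boolean outputs (Theorem 5.6).** Some safety properties of length $O(n)$ have a scheduler-free form in LTL, yet every such form without event freezing has at least $2^{2^n}$ occurrences of $U$ and $S$. This holds with or without fairness.
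- **Boolean inputs only (Theorems 5.7 and 6.7).** Under fairness, every LTL property of length $n$ has a scheduler-free form of length $2^{O(n^2)}$, and some need length $2^{\Omega(n)}$. The upper bound comes from a quasi-polynomial translation of the upward subword closure of an automaton into LTL with past.
- **Integer inputs (Theorem 5.8).** Under fairness, the size of the scheduler-free form, when one exists, has no computable bound in the full logic of [BT26].

### 1.3. Outline

Section 2 discusses earlier work. Section 3 presents the logic and Section 4 states the problem. Section 5 proves the lower bounds, Section 6 gives the rewriting, and Section 7 concludes.

## 2. Related works

Peled and Wilke [PW97] and Etessami [Ete00] remove the next operator from formulas that are already stutter invariant. Our problem is different, because hiding the scheduler changes the language. Without inputs, it closes the language under repetition of letters. Without outputs, it closes the language under insertion of letters.

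Many succinctness results for temporal logic, such as [LMS02], are obtained from the size of automata. That method gives at most a single exponential for our Boolean languages, since they and their complements have automata of doubly exponential size. Direct lower bounds on formula trees are known for modal logic and CTL [BKS24, Pfa26], which are interpreted over branching structures. Ours is for linear traces and allows past operators.

The nested words of Section 5 adapt the witnesses for the dot-depth hierarchy [BK78, Tho84]. The padded identity in Lemma 5.2 has the shape of those used for two-variable logic with betweenness [KLPS20] and for generalized unary temporal logic [PZ24]. We relate this identity to a Strahler-type rank of formulas. The rank is logarithmic in the length, so it gives exponentially stronger length bounds than until depth [EW00].

By Higman's lemma [Hig52], an upward closed set of finite words has finitely many minimal words. Listing them gives a formula that may be exponential in the size of an automaton, and thus doubly exponential in the size of a property. The general translation of counter-free automata in [BLS22] has a still larger bound. Section 6 avoids the list by combining Savitch's halving [Sav70] with the stack distances of Mattson et al. [MGST70].

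Theorem 5.8 is a non-recursive trade-off in the style of Meyer and Fischer [MF71]. We know of no earlier bounds on the length of scheduler-free forms.

## 3. Past LTL and its evaluation on factors

### 3.1. Syntax

*LTL* has Boolean variables and the operators $\neg,\vee,X,Y,U,S$. We use the usual abbreviations, including $Z\alpha:=\neg Y\neg\alpha$. A *letter* is an assignment to the variables, and $[a]$ says that the current letter is $a$. The *length* of a formula is the size of its syntax tree.

*Extended LTL* also allows every Boolean connective, of any arity.

The *full logic* is that of [BT26]. It adds first-order terms, $next$, $ite$ and the event-freezing functions. The term $u@F\beta$ is the value of $u$ at the first later position satisfying $\beta$, or a default value if there is none. The term $u@P\beta$ is its mirror image. We fix the first-order structure and the default values arbitrarily.

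Over Boolean variables and infinite traces, a formula of the full logic without event freezing converts to extended LTL with the same occurrences of $U$ and $S$. Indeed, after $next$ is pushed inwards, each predicate is a Boolean function of its $ite$ conditions and of formulas $X^jv$.

### 3.2. Semantics

A *cut* of a word is a boundary between two positions, or an end of the word. A subexpression is *temporal* if its top operator is a future operator ($X,next,U,@F$) or a past operator ($Y,S,@P$).

**Definition 3.1.** An *evaluation* of $\Psi$ on a word gives every subexpression a value at every position, and every temporal subexpression a *signal* at every cut. Non-temporal operators act pointwise. If $r$ is the signal of $\theta$ just right of position $i$, we require:

| $\theta$ | value of $\theta$ at $i$ | signal just left of $i$ |
|---|---|---|
| $X\alpha$ or $next(\alpha)$ | $r$ | $\alpha(i)$ |
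| $\alpha U\beta$ | $\beta(i)\vee(\alpha(i)\wedge r)$ | $\theta(i)$ |
| $u@F\beta$ | $r$ | $u(i)$ if $\beta(i)$, otherwise $r$ |

Past operators obey the mirrored laws. A *boundary condition* for a finite word fixes the future signals at its right end and the past signals at its left end.

Each law involves one position and its two cuts. This observation and structural induction give three facts.

- **(E1)** A finite word has exactly one evaluation for each boundary condition. The values of a subexpression depend only on the word and on the boundary signals of the temporal subexpressions it contains.
- **(E2)** Evaluations can be restricted to factors. They can be concatenated when their signals agree at the common cut.
- **(E3)** On an infinite trace, the standard semantics is the unique evaluation with two further properties. Past signals are false, or default, at the first cut. If $\beta$ holds only finitely often, the signals of $\alpha U\beta$ and $u@F\beta$ are eventually false and default, respectively.

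**Definition 3.2.** For nonempty finite words, $x\equiv_\Psi y$ means that, under every boundary condition:

1. the two evaluations have the same signals at both ends;
2. each subexpression of $\Psi$ takes the same set of values on $x$ as on $y$.

**Lemma 3.3.** *If $x\equiv_\Psi y$, then $uxv\equiv_\Psi uyv$ for all finite $u,v$. Moreover, $\Psi$ has the same truth value on $ux\tau$ and $uy\tau$ for nonempty $u$ and infinite $\tau$.*

*Proof.* Replace the evaluation on $x$ by the evaluation on $y$ with the same boundary condition. By (E2) the result is an evaluation. It is unchanged outside this factor, so by (E1) or (E3) it is the required one. ∎

**Lemma 3.4.** *Let $\Psi$ be a formula of the full logic with $t$ distinct temporal subexpressions. For every nonempty word $c$ and infinite word $\tau$, the truth value of $\Psi$ on $c^k\tau$ is the same for all $k\ge 2t+2$.*

*Proof.* By Lemma 3.3 it suffices to show $c^k\equiv_\Psi c^{k+1}$ for $k\ge2t+1$. Fix a boundary condition and list the temporal subexpressions as $\theta_1,\dots,\theta_t$, inner ones first. We show by induction on $i$ that each of $\theta_1,\dots,\theta_i$ has a single signal, common to both words, at all cuts between copies of $c$ with at least $i$ copies on either side.

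Assume this for $i<t$. By (E1), the arguments of $\theta_{i+1}$ have the same values on all copies of $c$ between these cuts. They also agree on the two prefixes $c^i$, and on the two suffixes $c^i$.

Suppose $\theta_{i+1}$ is a future expression; the past case is symmetric. Either every such copy forces the same signal at its left end, or every such copy passes the signal on unchanged. In the second case the signal comes from the suffix $c^i$ and the boundary condition. In both cases the claim follows for $i+1$.

For $i=t$, the two evaluations differ only by the repetition of one middle copy of $c$. ∎

## 4. Compositional reasoning without a scheduler

### 4.1. Formal problem

Global traces are infinite throughout. Let $\sigma$ be a trace over the ports of a component. A *schedule* of $\sigma$ is a set of positions such that the outputs agree at $i$ and $i+1$ whenever $i$ is outside the set.

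The *local trace* lists the letters of $\sigma$ at the scheduled positions. If the schedule is finite, it ends with one more state holding the final outputs. Finite local traces are read in the weak semantics of [EFH+03, BT26].

**Definition 4.1.** For a local property $\varphi$, let $\mathcal B(\varphi)$ be the set of traces having a schedule whose local trace satisfies $\varphi$. Define $\mathcal B^{F}(\varphi)$ in the same way, using only infinite schedules. A formula over the ports that defines $\mathcal B(\varphi)$ is a *scheduler-free form* of $\varphi$. One that defines $\mathcal B^F(\varphi)$ is a *fair scheduler-free form*.

By [BT26, Section 5], a scheduled trace satisfies the rewritten property exactly when its local trace satisfies $\varphi$. Thus $\mathcal B(\varphi)$ is what remains of the rewriting, together with its constraints on idle steps, when $run$ and $end$ are hidden.

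Each component has its own scheduling variables. If no constraint links them, the composition of [BT26] entails a property of the ports exactly when the conjunction of scheduler-free forms does.

### 4.2. Preservation of consequences

Definition 4.1 is forced if a replacement formula is to prove the same properties.

**Lemma 4.2.** *Let $\varphi,\psi$ be LTL formulas over Boolean ports. If $\psi$ and $\mathcal B(\varphi)$ have the same LTL consequences over the ports, then $\psi$ defines $\mathcal B(\varphi)$. The same holds for $\mathcal B^F(\varphi)$.*

*Proof.* Both sets of traces are $\omega$-regular. If they differ, they differ on an ultimately periodic trace. That single trace is LTL-definable, and the negation of its definition is a consequence of exactly one of the sets. ∎

## 5. Lower bounds

### 5.1. Formulas of small rank

**Definition 5.1.** The *rank* of an extended LTL formula is defined as follows. Atoms have rank $0$. Boolean connectives, $X$ and $Y$ take the maximum rank of their arguments. If $\alpha,\beta$ have ranks $r,r'$, then $\alpha U\beta$ and $\alpha S\beta$ have rank
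$$\max\{r,\ r',\ 1+\min(r,r')\}.$$

By induction, a formula of rank $r$ has at least $2^r-1$ occurrences of $U$ and $S$.

**Lemma 5.2.** *Let $\Psi$ be an extended LTL formula with $t$ temporal subformulas, and let $m\ge t+2$. Let $a,b,c$ be nonempty words. Suppose that every $U$- or $S$-subformula of $\Psi$ has an argument $\gamma$ with $a\equiv_\gamma b\equiv_\gamma c$. Put*
$$A=c^mac^m,\qquad B=c^mbc^m,\qquad E=(AB)^m.$$
*Then $EE\equiv_\Psi EAE\equiv_\Psi EBE$.*

*Proof.* Evaluate the three words under one boundary condition. Each word is a sequence of *blocks* $A$ and $B$. A *joint* is a cut between two blocks, so it has $c^m$ on both sides.

For $1\le i\le t+1$, the *$i$-margins* are the first $i$ and the last $i$ copies of $AB$. The *$i$-core* is the rest. An *$i$-cut* is a cut reached from a joint of the $i$-core, its two ends included, by moving left or right over at most $m-i$ copies of $c$. The copies crossed by these moves are *$i$-central*.

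List the temporal subformulas as $\theta_1,\dots,\theta_t$, inner ones first. We prove:

> $P(i)$: each $\theta_l$ with $l<i$ has a single signal $\kappa_l$ at all $i$-cuts of all three words.

Under $P(i)$, consider a subformula whose temporal subformulas are among $\theta_1,\dots,\theta_{i-1}$. By (E1), it has the same sequence of values on all members of each of these families:

- the $i$-central copies of $c$;
- the blocks $A$ of the $i$-cores, and likewise the blocks $B$;
- the three left $i$-margins, and likewise the three right ones.

$P(1)$ is vacuous. Assume $P(i)$ with $i\le t$. Every $(i+1)$-cut is an $i$-cut with an $i$-central copy of $c$ on each side. This proves $P(i+1)$ if $\theta_i$ begins with $X$ or $Y$. By symmetry, it remains to treat $\theta_i=\alpha U\beta$.

Call a factor *transparent* if $\alpha\wedge\neg\beta$ holds throughout it. A transparent factor passes the signal on unchanged. Any other factor forces the signal at its left end to be its *verdict*: the value of $\beta$ at the first position where $\alpha\wedge\neg\beta$ fails.

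If the central copies of $c$ are not transparent, their common verdict is the signal at every $(i+1)$-cut, and we are done. So suppose they are transparent.

Let $\gamma\in\{\alpha,\beta\}$ be given by the hypothesis. On a central copy of $c$, the formula $\gamma$ is constant, and its temporal subformulas have the signals $\kappa$ at both ends. By (E2), $\gamma$ has that same constant value on $c^{2m+1}$ under the boundary condition $\kappa$. Lemma 3.3 gives $A\equiv_\gamma c^{2m+1}\equiv_\gamma B$. Hence $\gamma$ has that value throughout the $i$-cores.

If $\gamma=\alpha$, it follows that every nontransparent core block has verdict true. If $\gamma=\beta$, every such block has verdict false. There are now two cases.

- One of the core blocks $A,B$ is not transparent. Every joint of the $(i+1)$-core is followed by a full copy of $AB$ within the $i$-core. Its signal is therefore the common verdict.
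- Both are transparent. The signal is then constant on the $i$-core and is supplied by the right margin. It is the same in the three words.

Every $(i+1)$-cut is connected to its joint by transparent copies of $c$. This proves $P(i+1)$.

Finally, $P(t+1)$ shows that the evaluations agree on the margins, hence at the ends. They also agree on core blocks of the same kind. Each $(t+1)$-core contains both $A$ and $B$, so the sets of values agree. ∎

For nonempty words $a_0,b_0,c_0$ and a fixed $m$, define
$$A_j=c_j^ma_jc_j^m,\qquad B_j=c_j^mb_jc_j^m,\qquad E_j=(A_jB_j)^m,$$
$$a_{j+1}=E_jA_jE_j,\qquad b_{j+1}=E_jB_jE_j,\qquad c_{j+1}=E_jE_j.$$

**Corollary 5.3.** *If $\Psi$ has rank less than $j$ and at most $m-2$ temporal subformulas, then $a_j\equiv_\Psi b_j\equiv_\Psi c_j$.*

*Proof.* The case $j=0$ is vacuous. If $\Psi$ has rank at most $j$, each of its $U$- and $S$-subformulas has an argument of rank less than $j$. The induction hypothesis and Lemma 5.2 give the claim for $j+1$. ∎

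### 5.2. Components with Boolean outputs

Name the four values of two Boolean outputs $0,1,\oplus,\ominus$. Fix $n\ge1$ and put $d=n+2$.

For $0\le v<2^d$, let $\langle v\rangle$ list the $d$ binary digits of $v$, least significant first. Digit zero is written $001$ and digit one is written $011$. An infinite word is *valid* if it has the form
$$\langle v_0\rangle\,o_1\,\langle v_1\rangle\,o_2\,\langle v_2\rangle\cdots,$$
where $v_0=0$, each $o_i$ is $\oplus$ or $\ominus$, and $v_i$ is respectively $v_{i-1}+1$ or $v_{i-1}-1$.

A *stretching* of a word repeats each letter a positive finite number of times. The word $(0011)^d$ is a stretching of every $\langle v\rangle$. Idle steps can therefore erase the counter values while leaving the commands $\oplus,\ominus$ visible.

**Definition 5.4.** We use the abbreviations
$$\begin{aligned}
op&:=[\oplus]\vee[\ominus], & start&:=Z\,op,\\
first&:=\textstyle\bigvee_{j<d}Y^{3j}start, & dig&:=Y\,first,\\
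zero&:=dig\wedge[0], & one&:=dig\wedge[1],
\end{aligned}$$
$$flip:=Y\big((\neg op\wedge\neg one)\,S\,[\oplus]\big)\vee Y\big((\neg op\wedge\neg zero)\,S\,[\ominus]\big).$$
Let $\varphi_n:=G\chi_n$, where $\chi_n$ is the conjunction of

1. $(first\to[0])\wedge(dig\to\neg op)\wedge(Y\,dig\to[1])\wedge(Y^{3d}start\to op)$;
2. $dig\to\big([1]\leftrightarrow(Y^{3d+1}[1]\ \mathrm{xor}\ flip)\big)$;
3. $\big([\oplus]\to Y(\neg op\,S\,zero)\big)\wedge\big([\ominus]\to Y(\neg op\,S\,one)\big)$.

We write $first$ in the nested form $start\vee Y^3(start\vee Y^3(\cdots))$. Then $\varphi_n$ has length $O(n)$, also after $\leftrightarrow$ and xor are expanded.

**Lemma 5.5.** *The set $\mathcal B^F(\varphi_n)$ consists of the stretchings of valid words. The set $\mathcal B(\varphi_n)$ consists of these and the traces obtained by stretching a nonempty prefix of a valid word and repeating its last letter forever. Both sets are LTL-definable.*

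*Proof.* The formula $\chi_n$ is a past formula over outputs. In the weak semantics it has its ordinary value inside a finite trace, and is true beyond the end. Thus $\varphi_n$ requires exactly that $\chi_n$ hold at every existing position.

By induction on positions, (1) enforces repetitions of $d$ digits followed by a command. In the first numeral, (2) makes all digits zero. An increment flips a digit exactly when all lower digits of the result are zero. A decrement flips it exactly when they are all one. So (2) enforces each update, and (3) forbids overflow and underflow.

The local models are therefore the valid words and their nonempty prefixes. Since all ports are outputs, the descriptions of the two sets follow.

For definability, give $\oplus,\ominus$ weights $+1,-1$. Let $D_v$ be the set of words over $\{\oplus,\ominus\}$ of total weight $v$ whose prefix sums lie in $[0,2^d-1]$. Its bounded-counter automaton is counter-free: if $w^k$ loops at a state other than the sink, then $w$ has weight zero and loops there too. Hence $D_v$ is first-order definable [MP71].

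In a global trace, call the maximal factors over $\{0,1\}$ *numerals* and those over $\{\oplus,\ominus\}$ *commands*. Membership in $\mathcal B(\varphi_n)$ means that:

- the trace begins with a numeral, and each command repeats a single letter;
- at each position, the first letters of the commands begun so far form a word in some $D_v$;
- each finite numeral is a stretching of $\langle v\rangle$ for the current $v$;
- an infinite numeral, if present, stretches a nonempty prefix of that $\langle v\rangle$ and repeats its last letter forever.

These conditions are first-order. The second relativizes the definition of $D_v$ to the first positions of commands. The last two are finite disjunctions of conditions on a bounded number of constant blocks. For $\mathcal B^F(\varphi_n)$, add that the trace is not eventually constant. By Kamp's theorem [Kam68], every first-order definable set of traces is LTL-definable. ∎

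Say that a trace *underflows* if at some point more $\ominus$-commands than $\oplus$-commands have begun. No trace of $\mathcal B(\varphi_n)$ underflows.

**Theorem 5.6.** *The property $\varphi_n$ has length $O(n)$, and has both a scheduler-free form and a fair one in LTL. Every such form, in extended LTL or in the full logic without event freezing, has at least $2^{2^n}$ occurrences of $U$ and $S$.*

*The same bound holds for every formula of these logics over the ports that is true on $\mathcal B^F(\varphi_n)$ and false on all underflowing traces.*

*Proof.* Existence is Lemma 5.5. By Section 3.1, it suffices to prove the last statement for an extended LTL formula $\Psi$. Let $m$ exceed its number of temporal subformulas by two. Put
$$u=(0011)^d,\qquad a_0=\oplus u,\qquad b_0=\ominus u,\qquad c_0=a_0b_0,$$
and form the words of Corollary 5.3.

The weights of $a_j,b_j,c_j$ are $1,-1,0$. We claim that the prefix sums of $a_j$ and $c_j$ lie in $[0,2j+1]$, and those of $b_j$ lie in $[-1,2j+1]$.

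This is clear for $j=0$. Given the claim for $j$, the prefix sums of $B_j$ lie in $[-1,2j+1]$, and those of $A_j$ and $E_j$ lie in $[0,2j+2]$. The claim for $j+1$ follows by concatenation.

Take $j=2^{n+1}-1$, so that $2j+1=2^d-1$. The trace $u\,c_j\,c_0^\omega$ is a stretching of a valid word, so it satisfies $\Psi$. The trace $u\,b_j\,c_0^\omega$ underflows, so it does not.

By Lemma 3.3 and Corollary 5.3, the rank of $\Psi$ is at least $j\ge2^n+1$. Hence $\Psi$ has at least $2^j-1\ge2^{2^n}$ occurrences of $U$ and $S$. ∎

The second statement also covers inexact rewritings. A sound rewriting into these logics that is shorter than the bound loses the guarantee that the component never underflows.

### 5.3. Components with inputs only

Without fairness, a component with no outputs can stay idle forever, whatever happens on its ports. We therefore consider fair schedules. Then $\mathcal B^F(\varphi)$ is the set of traces having an infinite subsequence that satisfies $\varphi$.

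**Theorem 5.7.** *There are LTL properties of length $O(n)$ over two Boolean inputs whose fair scheduler-free forms have at least $2^n$ distinct temporal subexpressions, even in the full logic.*

*Proof.* Regard the ports of Definition 5.4 as inputs and take
$$\chi_n\ U\ \big(\chi_n\wedge[\ominus]\wedge\neg Y(\neg op\,S\,zero)\wedge XG[0]\big).$$
This property is satisfiable. In every model the counter reaches $2^d-1$, and the trace ends in $0^\omega$.

Hence $(\oplus\,\ominus\,0\,1)^k0^\omega$ has a satisfying subsequence for all large $k$, but has none for $k<2^d-1$. If a fair scheduler-free form has $t$ temporal subexpressions, Lemma 3.4 gives $2t+2\ge2^d-1$. Thus $t\ge2^n$. ∎

**Theorem 5.8.** *Consider local properties over three integer inputs, in the theory of $(\mathbb Z,0,1,+,=)$, that have a fair scheduler-free form in the full logic. No computable function of their length bounds the least number of distinct subexpressions of such a form.*

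*Proof.* For a deterministic two-counter machine $M$, let the inputs represent its control state and counters. Put $\varphi_M:=Init\wedge(Step\ U\ Halt)$, where $Step$ uses $next$ to describe one move from a non-halting configuration.

Suppose that $M$ halts, with run $C_0,\dots,C_T$. These configurations are distinct. The infinite models of $\varphi_M$ are the traces beginning with this run, so
$$F\big([C_0]\wedge XF([C_1]\wedge\cdots XF[C_T]\cdots)\big)$$
is a fair scheduler-free form.

Let $c=C_T\cdots C_0$. Each copy of $c$ can supply only one configuration of the run. Thus $c^kC_T^\omega\in\mathcal B^F(\varphi_M)$ exactly when $k\ge T$. By Lemma 3.4, every fair scheduler-free form has at least $T/2-1$ temporal subexpressions.

A computable bound on this number would bound $T$ computably in $M$. That would decide halting of two-counter machines, which is impossible [Min67]. ∎

## 6. Rewriting for Boolean inputs

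We now show that Boolean inputs alone cannot cause a doubly exponential growth.

Fix a Büchi automaton $\mathcal A$ with $N$ states, whose $s\ge2$ letters are the assignments to the inputs. Put $K=Ns$ and fix a trace $\sigma$. We write "$p\leadsto q$ on $(u,v]$" if $u\le v$ and some subsequence of $\sigma_{u+1}\cdots\sigma_v$, possibly empty, leads from $p$ to $q$. This relation composes over adjacent intervals and is preserved when the interval grows.

We would like to split a path at its midpoint and recurse. The obstacle is that a temporal formula, once it moves to the midpoint, forgets the endpoints. We therefore use only intervals whose endpoints can be found again from within.

### 6.1. Heights and chains

**Definition 6.1.** If $i'$ is the previous occurrence of the letter $\sigma_i$, the *height* $h(i)$ is the number of distinct letters in $(i',i]$. If there is no previous occurrence, $h(i)=s$.

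A *chain* is a finite set of positions such that, for consecutive members $u<v$, every position strictly between them has height at most $h(u)$ and less than $h(v)$. Such a pair $(u,v)$ is a *step*. A *labelled chain* assigns states to its members so that, in each step $(u,v)$, the state is unchanged or follows a transition on $\sigma_v$.

A *valley* is a pair $u<v$ such that every position strictly between them is lower than both.

**Lemma 6.2.** *If $p\leadsto q$ on some $(0,y]$, there is a labelled chain of at most $K$ steps that starts at position $0$ in state $p$ and ends in state $q$.*

*Proof.* Remove cycles to get a subsequence of fewer than $N$ letters leading from $p$ to $q$, and embed it greedily. Consider one jump, from $x$ to the first later occurrence of a letter. Let $x+1=y_1<\dots<y_j$ be the first occurrences of distinct letters after $x$, up to the target $y_j$. Then $j\le s$.

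We have $h(y_i)\ge i$. A position strictly between $y_i$ and $y_{i+1}$ repeats a letter seen since $x$, so its height is at most $i$. Inserting the $y_i$ therefore splits the jump into at most $s$ steps. The state changes only in the last of them. ∎

Let $\rho_e(z)$ be the first position after $z$ of height at least $e$, provided that its height is exactly $e$. Otherwise $\rho_e(z)$ is undefined. Define $\lambda_e(z)$ symmetrically, looking left.

A *name* is either $\varepsilon$ or a pair $(e,m)$ with $1\le e\le s$ and $1\le m\le K$. Let $\rho_\varepsilon$ be the identity and $\rho_{(e,m)}=\rho_e^m$, and similarly for $\lambda$. We write $\nu\to_e\mu$ in two cases:

- $\nu=(e,m)$ and $\mu=(e,m+1)$;
- $\mu=(e,1)$, and $\nu$ is $\varepsilon$ or has first component less than $e$.

If $\nu\to_e\mu$, then
$$\rho_\mu(z)=\rho_e(\rho_\nu(z))\quad\text{and}\quad\lambda_\mu(z)=\lambda_e(\lambda_\nu(z)),\tag{$*$}$$
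each whenever its inner term is defined. In the second case, this holds because every position visited or passed on the way to $\rho_\nu(z)$ or $\lambda_\nu(z)$ has height less than $e$.

Let $z$ belong to a chain. Its *right records* are $z$ and the members $v>z$ with no higher position in $(z,v)$. Its *left records* are $z$ and the members $u<z$ with no higher position in $(u,z]$.

**Lemma 6.3.** *Let $z$ belong to a chain of at most $K$ steps.*

1. *If $u<v$ are consecutive records on the same side, then $(u,v)$ is a step or a valley.*
2. *The records on each side can be named so that $z$ has name $\varepsilon$ and the record named $\nu$ is $\rho_\nu(z)$, respectively $\lambda_\nu(z)$. Moving away from $z$ to the next record, of height $e$, changes the name by $\to_e$.*

*Proof.* Consider right records first. The member following $z$ is a record, which settles (1) for $u=z$. Let $u>z$, so that $h(u)\le h(v)$. The first member after $u$ of height at least $h(u)$ is a record, by the definition of a chain. It is therefore $v$, and all members strictly between $u$ and $v$ are lower than $u$. If there is such a member, every skipped position in $(u,v)$ is no higher than one of them, so $(u,v)$ is a valley. Otherwise it is a step.

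For left records, let $y\ge u$ be the last position before $v$ of height at least $h(v)$. If $y$ were not in the chain, the next member would lie in $(y,v]$ and be higher than $y$, which is impossible. So $y$ is a left record and $y=u$. Hence $(u,v)$ is a valley.

By (1), consecutive right records satisfy $v=\rho_{h(v)}(u)$. Consecutive left records form a valley, so they satisfy $u=\lambda_{h(u)}(v)$. On each side there are at most $K$ records other than $z$, and their heights do not decrease as we move away from $z$. Statement (2) now follows from $(*)$. ∎

### 6.2. The rewriting

Heights are definable. At a position with letter $a$, and for $e\le s$, we have $h\ge e$ exactly when $a$ has not occurred before, or at least $e-1$ of the formulas $Y(\neg[a]\,S\,[b])$ with $b\ne a$ hold. Splitting this count recursively in halves gives formulas $[h=e]$ and $[h<e]$ of length $s^{O(\log s)}$. Put
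$$\langle\rho_e\rangle\psi:=X\big([h<e]\,U\,([h=e]\wedge\psi)\big),$$
and define $\langle\lambda_e\rangle$ with $Y$ and $S$. Iteration gives $\langle\rho_\nu\rangle\psi$ and $\langle\lambda_\nu\rangle\psi$, each containing one copy of $\psi$.

Let $\delta_{p,q}$ be $\top$ if $p=q$, and otherwise the disjunction of the letters leading from $p$ to $q$.

**Definition 6.4.** If $\nu=\mu$ and $p=q$, put $R^0[\nu,\mu,p,q]:=\langle\rho_\nu\rangle\top$ and $L^0[\nu,\mu,p,q]:=\langle\lambda_\nu\rangle\top$. Otherwise both are $\bot$. Writing $low$ for $[h<\min(e,f)]$, define
$$\begin{aligned}
D^k[e,p,q]:={}&\langle\rho_e\rangle\delta_{p,q}\ \vee\\
&\bigvee_{f,r}\Big([h=f]\wedge X\big(low\ U\ (low\wedge L^k[(f,1),\varepsilon,p,r]\wedge R^k[\varepsilon,(e,1),r,q])\big)\Big),\\[4pt]
R^{k+1}[\nu,\mu,p,q]:={}&R^k[\nu,\mu,p,q]\ \vee\\
&\bigvee_{\nu'\to_e\mu',\ p',q'}\Big(R^k[\nu,\nu',p,p']\wedge\langle\rho_{\nu'}\rangle D^k[e,p',q']\wedge R^k[\mu',\mu,q',q]\Big),\\[4pt]
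L^{k+1}[\nu,\mu,p,q]:={}&L^k[\nu,\mu,p,q]\ \vee\\
&\bigvee_{\mu'\to_f\nu',\ e,p',q'}\Big(L^k[\nu,\nu',p,p']\wedge\langle\lambda_{\nu'}\rangle D^k[e,p',q']\wedge\langle\lambda_{\mu'}\rangle[h=e]\wedge L^k[\mu',\mu,q',q]\Big).
\end{aligned}$$

The formulas $R$ and $L$ connect records of the current position. The formula $D$ crosses one step, or crosses a valley by moving to a position inside it.

**Lemma 6.5 (Soundness).** *At any position $z$, each formula below implies that the indicated endpoints are defined and that $p\leadsto q$ on the indicated interval.*

| Formula | Interval |
|---|---|
| $R^k[\nu,\mu,p,q]$ | $(\rho_\nu(z),\rho_\mu(z)]$ |
| $L^k[\nu,\mu,p,q]$ | $(\lambda_\nu(z),\lambda_\mu(z)]$ |
| $D^k[e,p,q]$ | $(z,\rho_e(z)]$ |

*Proof.* We follow the order of the definition. The formulas $R^0,L^0$ and the first disjunct of $D^k$ are immediate.

Suppose another disjunct of $D^k$ holds, and let $y$ witness its until. Then $h(z)=f$, and all positions in $(z,y]$ have height less than both $e$ and $f$. So $\lambda_f(y)=z$ and $\rho_e(y)=\rho_e(z)$. The paths given by $L^k$ and $R^k$ at $y$ compose.

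For $R^{k+1}$, the three intervals are adjacent by $(*)$.

For $L^{k+1}$, put $u=\lambda_{\nu'}(z)$ and $v=\lambda_{\mu'}(z)$. By $(*)$, $u<v$. Since $h(v)=e$, we have $\rho_e(u)\le v$. Thus the path given by $D^k$ lies in $(u,v]$, and the three paths compose. ∎

Let $\ell_0=0$, and let $\ell_k=2^{k-1}$ for $k\ge1$.

**Lemma 6.6 (Completeness).** *Take a labelled chain of at most $K$ steps, with members $u\le v$ labelled $p,q$.*

1. *Suppose $u,v$ are right records of a member $z$, are named $\nu,\mu$, and are at most $\ell_k$ steps apart. Then $R^k[\nu,\mu,p,q]$ holds at $z$. The same holds for left records and $L^k$.*
2. *Suppose $(u,v)$ is a step or a valley, and spans at most $\ell_{k+1}$ steps. Then $D^k[h(v),p,q]$ holds at $u$.*

*Proof.* For $k=0$, statement (1) holds because $u=v$.

Assume (1) for $k$; we prove (2) for $k$. A single step satisfies the first disjunct of $D^k$. Otherwise $k\ge1$, and some member $z$ strictly between $u$ and $v$ is at most $\ell_k$ steps from both. Because $(u,v)$ is a valley, $u$ is a left record of $z$ named $(h(u),1)$, and $v$ is a right record named $(h(v),1)$. By (1), $z$ witnesses the until in $D^k$, with $f=h(u)$ and $r$ the label of $z$.

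Now assume (1) and (2) for $k$. Let the records $u,v$ be $\ell\le\ell_{k+1}$ steps apart. If $\ell=0$, the first disjunct of $R^{k+1}$ or $L^{k+1}$ holds.

Otherwise let $u'$ be the last record on that side at most $\lfloor\ell/2\rfloor$ steps after $u$, and let $v'$ be the next one. The parts from $u$ to $u'$ and from $v'$ to $v$ each have at most $\lfloor\ell/2\rfloor\le\ell_k$ steps, so (1) applies to them. By Lemma 6.3, statement (2) applies to $(u',v')$, and the names of $u',v'$ are related as the definition requires. The corresponding disjunct, with $e=h(v')$, holds at $z$. ∎

**Theorem 6.7.** *The traces having an infinite subsequence accepted by $\mathcal A$ are defined by an LTL formula of length $K^{O(\log K)}$. Consequently, every LTL property of length $n$ whose ports are all Boolean inputs has a fair scheduler-free form of length $2^{O(n^2)}$.*

*Proof.* Take $k=\lceil\log_2K\rceil+1$ and put
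$$Reach_q:=\bigvee_{q_0\text{ initial},\ p,\ \nu}\big(\delta_{q_0,p}\wedge F\,L^k[\nu,\varepsilon,p,q]\big).$$
This formula holds initially exactly when a finite subsequence of $\sigma$ leads from an initial state to $q$. One direction is Lemma 6.5. For the other, take the chain of Lemma 6.2. Position $0$ has the maximum height $s$, so it is a left record of the last member, and Lemma 6.6 applies.

Let $C^0_{p,q}$ be the disjunction of $GF[a]$ over all transitions from $p$ to $q$ on a letter $a$. Put
$$C^{i+1}_{p,q}:=C^i_{p,q}\vee\bigvee_r\big(C^i_{p,r}\wedge C^i_{r,q}\big).$$
Then $C^k_{q,q}$ says that $q$ lies on a nonempty cycle whose letters all occur infinitely often in $\sigma$. The required formula is
$$\bigvee_{q\text{ accepting}}\big(Reach_q\wedge C^k_{q,q}\big).$$
If it holds, we reach $q$ and then repeat the cycle forever. Conversely, an accepting run on a subsequence visits some accepting state infinitely often, and eventually reads only letters that occur infinitely often in $\sigma$.

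Each formula of level $i+1$ contains $K^{O(1)}$ formulas of level $i$, height tests and other symbols. There are $O(\log K)$ levels, so the total length is $K^{O(\log K)}$.

Finally, an LTL formula with past of length $n$ has an equivalent Büchi automaton with $2^{O(n)}$ states [LPZ85, VW94]. Restricting to the variables that occur in it gives $s\le2^n$. Hence $K=2^{O(n)}$. ∎

## 7. Conclusions

The scheduling variables of [BT26] cannot in general be optimized away at reasonable cost. With two Boolean outputs, removing them can turn a linear rewriting into a doubly exponential one, even when the result is expressible in LTL. Under fairness, the cost is singly exponential for Boolean inputs alone and has no computable bound for integer inputs.

Three questions are not settled here. We give no matching upper bound for components with outputs. The doubly exponential bound does not cover shared subformulas or event freezing. For Boolean inputs, a gap remains between $2^{\Omega(n)}$ and $2^{O(n^2)}$.
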